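# On the Effect of Additional Hypotheses on the Benjamini–Hochberg Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract:** It is commonly assumed that including true null hypotheses in a study can only harm the Benjamini–Hochberg procedure. For a given data set this is false, and we ask whether it is true in distribution. We consider independent $p$-values whose distribution functions are concave on $[0,\alpha]$, where $\alpha$ is the level. For every number of tests we find the exact condition on an additional independent $p$-value under which, for all such experiments, the set of discoveries among the original hypotheses becomes stochastically smaller. True nulls satisfy this condition whenever $\alpha\le 1/2$, and the constant $1/2$ is optimal in this class. At these levels the effect of any number of nulls lies between two explicit reductions of the level. The conclusion fails at every level if concavity is replaced by the condition (M) of Palejev and Savov. Under concavity on $[0,1]$, an additional null cannot raise the probability of making at least one discovery, whatever the level.

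**Keywords:** multiple hypothesis testing; Benjamini–Hochberg procedure; statistical power; stochastic order; filtering

## 1. Introduction

A scientist who plans a large study has to decide which hypotheses to include in it. Given $m$ $p$-values and a level $\alpha$, the Benjamini–Hochberg procedure [1] finds the largest $k$ with $p_{(k)}\le k\alpha/m$ and rejects the $k$ hypotheses with the smallest $p$-values. The critical values fall as $m$ grows, so it is usual to discard unpromising hypotheses in advance. In genetics this is known as filtering [2], and it is built into software such as DESeq2 [3].

For the Bonferroni correction the benefit is obvious. For the Benjamini–Hochberg procedure it is not, because an additional $p$-value also changes the ranks of the others. At level $0.05$ the $p$-values $0.03$ and $0.9$ give no discovery. If we add a true null whose $p$-value happens to be $0.02$, then $0.03$ becomes a discovery. Neither effect dominates in order of magnitude. The $k$-th critical value falls by about $k\alpha/m^2$, while with probability about $k\alpha/m$ a gain in rank raises it by about $\alpha/m$.

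Palejev and Savov [4] prove exponential bounds for the convergence of the power as $m\to\infty$, under an assumption on the alternative which they call condition (M). They also observe in simulations that the expected power decreases for most values of $m$. When the alternatives are rare, most steps from $m$ to $m+1$ add one true null. This leads to our question: *which additional hypotheses are certain to harm the others, and is a true null one of them?*

We answer it for independent $p$-values with distribution functions that are concave on $[0,\alpha]$ and otherwise arbitrary. Theorem 1 shows that an additional independent $p$-value $Y$ makes the set of original discoveries stochastically smaller, in all such experiments with $m$ tests, if and only if
$$
\mathbb P\left(Y\le \alpha\,\frac{k+1}{m+1}\right)\le\frac{(1+1/m)^k-1}{(1+1/k)^k-1},\qquad k=1,\dots,m. \tag{1}
$$
A true null satisfies (1) when $\alpha\le1/2$. Theorem 2 bounds the effect of many additional hypotheses. Theorem 3 applies this to the model of [4], and Proposition 4 shows that condition (M) alone would not suffice. Theorem 4 treats the probability of at least one discovery at every level, under concavity on $[0,1]$. Related work is discussed in Section 5.

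## 2. Main Results and Their Proofs

### 2.1. Notation

Let $X=(X_1,\dots,X_m)$ be $p$-values with order statistics $X_{(1)}\le\dots\le X_{(m)}$, and set $X_{(0)}=0$. In the proofs we allow values in $[0,\infty]$. Let $\sigma$ be the permutation that sorts $X$, with ties broken by index. For $c>0$ put
$$
r_c(X)=\max\{0\le k\le m: X_{(k)}\le kc\},\qquad r_c^+(X)=\max\{0\le k\le m: X_{(k)}\le (k+1)c\}.
$$
Then $r_c\le r_c^+$. By maximality, exactly $r_c$ of the $p$-values are at most $cr_c$, and exactly $r_c^+$ are at most $c(r_c^++1)$. The set of discoveries with step $c$ is
$$
D_c(X)=\{i: X_i\le c\,r_c(X)\}=\{\sigma(1),\dots,\sigma(r_c)\}.
$$
It can only grow when $c$ increases or when a $p$-value decreases.

For additional $p$-values $Y=(Y_1,\dots,Y_d)$ we write $D_c(X\,|\,Y)=D_c(X,Y)\cap\{1,\dots,m\}$. The original hypotheses that the Benjamini–Hochberg procedure rejects, before and after the addition, are
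$$
BH_\alpha(X)=D_{\alpha/m}(X),\qquad BH_\alpha(X\,|\,Y)=D_{\alpha/(m+d)}(X\,|\,Y).
$$

For random subsets $A,B$ of $\{1,\dots,m\}$ we write $A\preceq B$ if $\mathbb P(A\in\mathcal U)\le\mathbb P(B\in\mathcal U)$ for every family $\mathcal U$ that is closed under taking supersets. By Strassen's theorem [5], this means that $A$ and $B$ can be coupled so that $A\subseteq B$. The relation is transitive and is preserved by intersection with a fixed set.

We use the standard leave-one-out description of the procedure, see for example [6,7].

**Lemma 1.** *Let $m\ge0$ and let $Y$ be one additional $p$-value. If $Y\le(r_c^+(X)+1)c$, then $D_c(X,Y)$ consists of the new hypothesis and $\sigma(1),\dots,\sigma(r_c^+(X))$. Otherwise $D_c(X,Y)=D_c(X)$.*

**Proof.** Let $R=r_c(X,Y)$. At least $R-1$ of the $X_i$ are at most $Rc$, so $r_c(X)\le R\le r_c^+(X)+1$. If $Y\le(r_c^+(X)+1)c$, then the upper bound is attained, which gives the first claim. Otherwise $Y>Rc$. Then $R$ of the $X_i$ are at most $Rc$, and hence $R=r_c(X)$. $\square$

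### 2.2. An Inequality for Volumes

For integers $0\le j<k$ and real $s\ge1$ define
$$
\Delta_{j,k}(s)=\{y\in\mathbb R^k:\ 0<y_1<\dots<y_k\le k+1,\ \ y_l>sl\text{ for } j<l\le k\}
$$
and
$$
\beta_k(s)=\frac{s^k-1}{(1+1/k)^k-1}.
$$
We write $|\cdot|$ for the volume of such a set and $x_+=\max(x,0)$.

**Proposition 1.** *For all $0\le j<k$ and $s\ge1$ we have*
$$
|\Delta_{j,k}(s)|\le(1-\beta_k(s))_+\,|\Delta_{j,k}(1)|, \tag{2}
$$
$$
|\Delta_{0,k}(s)|=(k+1-sk)_+\,|\Delta_{0,k}(1)|. \tag{3}
$$
*Moreover, with equality for $k=1$,*
$$
\beta_k(s)\ge\tfrac12(k+1)(s-1). \tag{4}
$$

**Proof.** If $s\ge1+1/k$, then $\Delta_{j,k}(s)$ is empty and (2) and (3) hold. Let $s<1+1/k$.

Split $\Delta_{j,k}(s)$ according to the largest index $r$ with $y_r\le sr$, setting $r=0$ if there is none. Then $0\le r\le j$, and the corresponding piece is the product
$$
\{0<y_1<\dots<y_r\le sr\}\times\{y_{r+1}<\dots<y_k\le k+1,\ y_l>sl\text{ for }l>r\}.
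$$
By Proposition A1, applied to $z_i=y_{r+i}-sr$, its volume is
$$
v_r(s)=\frac{(sr)^r}{r!}\cdot\frac{(k+1-sr)^{k-r-1}(k+1-sk)}{(k-r)!},
$$
where $0^0=1$. The case $r=0$ gives (3).

Taking the logarithmic derivative of $u^r(k+1-ur)^{k-r-1}$ we obtain
$$
\frac{v_r(s)}{v_r(1)}=(k+1-sk)\exp\left(\int_1^s\frac{k+1-u(k-1)}{u}\cdot\frac{r}{k+1-ur}\,du\right).
$$
The first factor in the integrand is positive and the second increases with $r$. Hence $v_r(s)/v_r(1)$ is non-decreasing in $r\in\{0,\dots,k-1\}$.

The quotient $|\Delta_{j,k}(s)|/|\Delta_{j,k}(1)|$ is the average of these ratios over $r\le j$, with weights $v_r(1)$. It is therefore largest for $j=k-1$, where it equals
$$
\frac{(k+1)^k-(sk)^k}{(k+1)^k-k^k}=1-\beta_k(s).
$$
This proves (2).

Since $s^k-1\ge k(s-1)$, inequality (4) follows from
$$
(1+1/k)^k\le 2+\frac{k-1}{k+1}.
$$
This is an equality for $k=1$, and for $k=2$ it reads $9/4\le7/3$. For $k\ge3$ the binomial theorem gives $(1+1/k)^k\le2+(e-2)(k-1)/k$, and $e-2<3/4\le k/(k+1)$. $\square$

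### 2.3. Condition (C)

**Definition 1.** *The vector $X$ satisfies condition (C) on $[0,\tau]$ if $X_1,\dots,X_m$ are independent and each function $G_i(t)=\mathbb P(X_i\le t)$ is concave on $[0,\tau]$.*

**Remark 1.** *The functions $G_i$ may all be different. The condition covers uniform $p$-values, the Beta distributions $B(a,b)$ with $a\le1\le b$, and continuous one-sided tests with monotone likelihood ratio. Condition (M) of [4] requires instead that $G(t)/t$ decreases on $(0,\alpha]$ and tends to infinity at $0$. Concavity implies that this ratio is non-increasing, but allows it to be bounded.*

Under (C), the law of $X_i$ on $[0,\tau]$ consists of a possible atom at $0$ and a non-increasing density $g_i$. Replace each value $0$ by an independent uniform variable on $(0,\epsilon)$, where $\epsilon$ is smaller than $\tau$ and than every step $c$ under consideration. This preserves (C) and changes none of $r_c$, $r_c^+$ and $D_c$. In the proofs we may therefore assume that there are no atoms at $0$.

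The next proposition is the main step. It shows that, once the ranking and $r_c^+$ are fixed, constant densities are the extreme case.

**Proposition 2.** *Let $X$ satisfy (C) on $[0,(m+1)c]$ with no atoms at $0$. Let $s\ge1$ and $0\le j<k\le m$, let $\pi$ be a permutation, and set $E=\{\sigma=\pi,\ r_c^+(X)=k\}$. Then*
$$
\mathbb P(E,\ r_{sc}(X)\le j)\le\frac{|\Delta_{j,k}(s)|}{|\Delta_{j,k}(1)|}\;\mathbb P(E,\ r_c(X)\le j). \tag{5}
$$

**Proof.** Let $E'$ be the event that $X_{\pi(k+1)},\dots,X_{\pi(m)}$ are ranked in this order among themselves and that $X_{\pi(l)}>(l+1)c$ for all $l>k$. Up to a null set,
$$
E=\{0<X_{\pi(1)}<\dots<X_{\pi(k)}\le(k+1)c\}\cap E',
$$
and the two events on the right are independent.

On $E$ we have $r_c\le k$. So $r_c\le j$ holds exactly when $X_{\pi(l)}>lc$ for $j<l\le k$. Also, $r_{sc}\le j$ implies $X_{\pi(l)}>slc$ for the same $l$. With $w(y)=c^k\prod_{l\le k}g_{\pi(l)}(cy_l)$ this gives
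$$
\mathbb P(E,\ r_c\le j)=\mathbb P(E')\int_{\Delta_{j,k}(1)}w,\qquad
\mathbb P(E,\ r_{sc}\le j)\le\mathbb P(E')\int_{\Delta_{j,k}(s)}w. \tag{6}
$$

The set $\Delta_{j,k}(1)$ is closed under coordinatewise maxima and minima. On $(0,k+1]^k$ the function $w$ is non-increasing in each coordinate, and the indicator of $\{y_l>sl\text{ for }j<l\le k\}$ is non-decreasing. Proposition A2 therefore yields
$$
\int_{\Delta_{j,k}(s)}w\le\frac{|\Delta_{j,k}(s)|}{|\Delta_{j,k}(1)|}\int_{\Delta_{j,k}(1)}w.
$$
Together with (6) this proves (5). $\square$

### 2.4. The Exact Condition for One Additional Hypothesis

We first show that an additional $p$-value can be traded for a larger step.

**Proposition 3.** *Let $X$ satisfy (C) on $[0,(m+1)c]$, let $Y$ be independent of $X$, and let $s\ge1$. If $\mathbb P(Y\le(k+1)c)\le\beta_k(s)$ for $k=1,\dots,m$, then*
$$
D_c(X\,|\,Y)\preceq D_{sc}(X).
$$

**Proof.** By Lemma 1, $D_c(X\,|\,Y)=\{\sigma(1),\dots,\sigma(N)\}$, where $N=r_c^+$ if $Y\le(r_c^++1)c$ and $N=r_c$ otherwise. Fix $\pi$ and $0\le j,k\le m$, and let $E=\{\sigma=\pi,\ r_c^+=k\}$. We claim that
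$$
\mathbb P(E,\ N\le j)\ge\mathbb P(E,\ r_{sc}\le j). \tag{7}
$$
If $k\le j$, then $N\le j$ on all of $E$ and (7) is clear. If $k>j$, then independence and the assumption on $Y$ give
$$
\mathbb P(E,\ N\le j)=\mathbb P(Y>(k+1)c)\,\mathbb P(E,\ r_c\le j)\ge(1-\beta_k(s))_+\,\mathbb P(E,\ r_c\le j),
$$
and (7) follows from (2) and (5). Summing over $k$ we get
$$
\mathbb P(\sigma=\pi,\ N\le j)\ge\mathbb P(\sigma=\pi,\ r_{sc}\le j). \tag{8}
$$

Now let $\mathcal U$ be closed under taking supersets. For each $\pi$, the set of those $n$ for which $\{\pi(1),\dots,\pi(n)\}\notin\mathcal U$ is either empty or of the form $\{0,\dots,j\}$. Applying (8) with this $j$ and summing over $\pi$ gives
$$
\mathbb P(D_c(X\,|\,Y)\notin\mathcal U)\ge\mathbb P(D_{sc}(X)\notin\mathcal U).\qquad\square
$$

**Theorem 1.** *Fix $\alpha\in(0,1)$, $m\ge1$ and the law of a $p$-value $Y$. The following statements are equivalent.*

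1. *For every $X=(X_1,\dots,X_m)$ that is independent of $Y$ and satisfies (C) on $[0,\alpha]$, we have $BH_\alpha(X\,|\,Y)\preceq BH_\alpha(X)$.*
2. *For every such $X$, the size of $BH_\alpha(X\,|\,Y)$ is stochastically at most the size of $BH_\alpha(X)$.*
3. *The inequalities (1) hold.*

**Remark 2.** *Suppose that $\mathbb P(Y\le t)=\kappa t$ on $[0,\alpha]$. By (4) and its equality case, (1) holds if and only if $2\kappa\alpha\le1+1/m$. Thus a uniform null satisfies statement 1 for all $m$ exactly when $\alpha\le1/2$. Weak alternatives are covered too. At level $0.05$ it suffices that $\mathbb P(Y\le t)\le10t$.*

**Remark 3.** *If $m\to\infty$ and $\alpha k/m\to t\in(0,\alpha)$, then the right-hand side of (1) tends to*
$$
\frac{e^{t/\alpha}-1}{e-1}.
$$
*The limit theory [6,8] compares distribution functions with the line $t/\alpha$. The boundary for stochastic domination lies strictly below this line, even in the limit.*

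**Proof of Theorem 1.** Put $c=\alpha/(m+1)$ and $s=1+1/m$. Then $sc=\alpha/m$, and (1) reads $\mathbb P(Y\le(k+1)c)\le\beta_k(s)$. So statement 3 implies statement 1 by Proposition 3. Statement 1 clearly implies statement 2.

Assume statement 2 and fix $1\le k\le m$. Let $X_1,\dots,X_k$ be independent and uniform on $(0,1)$, and let $X_{k+1}=\dots=X_m=1$. Then (C) holds on $[0,\alpha]$. The set $BH_\alpha(X)$ has at least $k$ elements with probability $(skc)^k$. By Lemma 1, the corresponding probability for $BH_\alpha(X\,|\,Y)$ is
$$
(kc)^k+\mathbb P(Y\le(k+1)c)\big((k+1)^k-k^k\big)c^k. \tag{9}
$$
The requirement that (9) be at most $(skc)^k$ is the $k$-th inequality in (1). $\square$

### 2.5. Bounds for Many Additional Hypotheses

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\kappa>0$ satisfy $2\kappa\alpha\le1$, and let $X$ satisfy (C) on $[0,\alpha]$. Let $Y_1,\dots,Y_d$ be independent of each other and of $X$, with $\mathbb P(Y_i\le t)\le\kappa t$ for $t\in[0,\alpha]$. Set*
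$$
\alpha_-=\frac{\alpha m}{m+d},\qquad \alpha_+=\frac{\alpha m}{m+(1-2\kappa\alpha)d}. \tag{10}
$$
*Then*
$$
BH_{\alpha_-}(X)\subseteq BH_\alpha(X\,|\,Y)\preceq BH_{\alpha_+}(X)\subseteq BH_\alpha(X). \tag{11}
$$

**Remark 4.** *No concavity is required of the $Y_i$. With $\kappa=1$ and $\alpha\le1/2$ they may be any independent valid null $p$-values, including discrete and conservative ones.*

**Remark 5.** *The number $2$ in (10) cannot be replaced by any $\theta<2$. Take $d=1$, $\mathbb P(Y\le t)=\kappa t$ on $[0,\alpha]$, and the example in (9) with $k=1$. With $c=\alpha/(m+1)$ we would need $c+2\kappa c^2\le c/(1-\theta\kappa c)$, which fails for large $m$.*

**Proof of Theorem 2.** The first inclusion holds because adding $p$-values while keeping the step $c=\alpha/(m+d)$ fixed cannot reduce $r_c$. The last one holds because $\alpha_+\le\alpha$.

For the middle relation, note that a value $Y_i>\alpha$ may be replaced by $\infty$ without changing the discoveries. After this replacement, $Y_i$ is stochastically larger than a uniform variable on $(0,1/\kappa)$. Lowering $p$-values enlarges the set of discoveries, so we may assume that all $Y_i$ have this uniform law. In particular $(X,Y)$ then satisfies (C) on $[0,\alpha]$.

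Define $c_0\ge\dots\ge c_d$ by
$$
\frac1{c_i}=\frac{m+d}{\alpha}-2\kappa(d-i).
$$
Then $c_d=\alpha/(m+d)$ and $c_0=\alpha_+/m$. The assumption $2\kappa\alpha\le1$ gives $0<(m+i)c_i\le\alpha$.

Fix $1\le i\le d$ and let $s=c_{i-1}/c_i$. Since $s-1=2\kappa c_{i-1}\ge2\kappa c_i$, inequality (4) shows that
$$
\mathbb P(Y_i\le(k+1)c_i)\le\kappa(k+1)c_i\le\beta_k(s),\qquad k\ge1.
$$
We apply Proposition 3 to the $m+i-1$ variables $X,Y_1,\dots,Y_{i-1}$ and the additional variable $Y_i$. After intersecting with $\{1,\dots,m\}$ we obtain
$$
D_{c_i}(X\,|\,Y_1,\dots,Y_i)\preceq D_{c_{i-1}}(X\,|\,Y_1,\dots,Y_{i-1}).
$$
Combining these relations for $i=d,\dots,1$ completes the proof. $\square$

### 2.6. The Power as a Function of the Number of True Nulls

We now turn to the model of [4]. There are $m=m_0+m_1$ independent $p$-values, of which $m_0$ are uniform and $m_1\ge1$ have distribution function $G$. The power $S^*(m_0,m_1)$ is the proportion of the latter that are rejected at level $\alpha$. We write $\Pi(m_0,m_1)$ for its expectation.

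**Theorem 3.** *Let $\alpha\le1/2$ and let $G$ be concave on $[0,\alpha]$. Then for all $m_0\ge0$, $m_1\ge1$ and $l\in[0,1]$,*
$$
\mathbb P(S^*(m_0+1,m_1)\ge l)\le\mathbb P(S^*(m_0,m_1)\ge l). \tag{12}
$$
*Assume in addition that $\alpha<1/2$ and that $G$ is the distribution function of $B(a,b)$ with $0<a<1\le b$. Then, with $\nu=a(1-\alpha)^{b-1}$,*
$$
\Pi(m_0+1,m_1)\le\left(\frac{m}{m+1-2\alpha}\right)^{\nu}\Pi(m_0,m_1). \tag{13}
$$
*Under the same assumptions, fix $\gamma\in(0,1)$ and let $\Pi_m$ be the expected power for $m$ tests with $m_1=\lceil(1-\gamma)m\rceil$. Then $\Pi_{m+1}<\Pi_m$ at every step where $m_1$ does not change, and these steps have density $\gamma$. At infinitely many of the remaining steps, $\Pi_{m+1}>\Pi_m$.*

**Proof.** Inequality (12) follows from Theorem 2 with $d=\kappa=1$. The same theorem bounds $\Pi(m_0+1,m_1)$ by the expected power of the smaller experiment at level $\eta\alpha$, where $\eta=m/(m+1-2\alpha)$.

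Let $i$ be an alternative and let $X'$ denote the other $m-1$ $p$-values. Lemma 1 gives
$$
\mathbb P(i\in D_c(X))=\mathbb E\,G\big(c\,(r_c^+(X')+1)\big). \tag{14}
$$
The Beta density is $g(t)=Ct^{a-1}(1-t)^{b-1}$, so $G(t)\le Ct^a/a$ and $tg(t)/G(t)\ge\nu$ on $(0,\alpha]$. Integrating, we find $G(\eta t)\le\eta^\nu G(t)$ on this interval. Since $r^+_{\eta c}\le r_c^+$, formula (14) with steps $c=\alpha/m$ and $\eta c$ proves (13).

The expected power is positive and $\eta<1$, so (13) gives a strict decrease whenever $m_1$ does not change. This happens at $\gamma M+O(1)$ of the first $M$ steps.

Suppose that $\Pi_{m+1}\le\Pi_m$ for all large $m$. The sum of $1/m$ over a set of positive density diverges, so (13) would force $\Pi_m\to0$. On the other hand, since $a<1$, there is $t\in(0,\alpha)$ with $(1-\gamma)G(t)>t/\alpha$. By the law of large numbers, with probability tending to one at least $mt/\alpha$ of the $p$-values are at most $t$. In that case all of these are rejected. Hence $\liminf\Pi_m\ge G(t)>0$, which is a contradiction. $\square$

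Condition (M) is enough for the convergence results of [4], but it is not enough for (12).

**Proposition 4.** *For every $\alpha\in(0,1)$ there is a continuous $G$ that satisfies condition (M) and for which $\Pi(2,1)>\Pi(1,1)$.*

**Proof.** Let
$$
G(t)=\begin{cases}
\frac32\sqrt{t/\alpha}, & 0\le t\le\alpha/3,\\
\sqrt3/2, & \alpha/3\le t\le\alpha/2,\\
\sqrt{3t/(2\alpha)}, & \alpha/2\le t\le2\alpha/3,\\
1, & 2\alpha/3\le t\le1.
\end{cases}
$$
This function is continuous, and $G(t)/t$ is strictly decreasing with infinite limit at $0$.

With one null, the argument of $G$ in (14) equals $\alpha/2$ with probability $1-\alpha$, and $\alpha$ otherwise. With two nulls it equals $\alpha/3$ with probability
$$
(1-2\alpha/3)^2-(\alpha/3)^2=(1-\alpha)(1-\alpha/3),
$$
and otherwise it is at least $2\alpha/3$. Therefore
$$
1-\Pi(2,1)=\Big(1-\frac\alpha3\Big)(1-\alpha)\Big(1-\frac{\sqrt3}2\Big)<(1-\alpha)\Big(1-\frac{\sqrt3}2\Big)=1-\Pi(1,1).\qquad\square
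$$

### 2.7. The Probability of at Least One Discovery

The procedure makes a discovery exactly when the Simes test [9] rejects the global null. For this event, concavity on the whole interval removes the restriction on the level. We may even count a rejection of the additional hypothesis as a success.

**Theorem 4.** *Let $\alpha\in(0,1)$, and let $X$ take values in $[0,1]^m$ and satisfy (C) on $[0,1]$. Let $Y$ be independent of $X$, with $\mathbb P(Y\le t)\le t$ for all $t\in[0,1]$. Then*
$$
\mathbb P\big(D_{\alpha/(m+1)}(X,Y)\ne\emptyset\big)\le\mathbb P\big(D_{\alpha/m}(X)\ne\emptyset\big).
$$

**Proof.** By monotonicity we may take $Y$ uniform. Put $c=\alpha/(m+1)$ and $s=1+1/m$, and write $r_c$ and $r_c^+$ for their values at $X$. Lemma 1 gives
$$
\mathbb P(D_c(X,Y)=\emptyset)=\mathbb E\big[(1-(r_c^++1)c)\,\mathbb I_{\{r_c=0\}}\big]. \tag{15}
$$
Next we sum (5) with $j=0$ over $\pi$ and $k\ge1$, use (3), and add the trivial bound for $k=0$. The result is
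$$
\mathbb P(D_{sc}(X)=\emptyset)\le\mathbb E\big[(1-r_c^+/m)\,\mathbb I_{\{r_c=0\}}\big]. \tag{16}
$$
Let $h(k)=k/m-(k+1)c$, which increases with $k$. By (15) and (16) it suffices to show that
$$
\mathbb E\big[h(r_c^+)\,\mathbb I_{\{r_c=0\}}\big]=\int_\Delta h(\rho(x))\,w(x)\,dx\ge0,
$$
where
$$
\Delta=\{x_1<\dots<x_m\le1:\ x_l>lc\text{ for all }l\},\qquad w(x)=\sum_\pi\prod_{l=1}^m g_{\pi(l)}(x_l),
$$
and $\rho(x)$ is the largest $k$ with $x_k\le(k+1)c$, or $0$ if there is none.

The set $\Delta$ is closed under coordinatewise maxima and minima. Both $w$ and $h\circ\rho$ are non-increasing in each coordinate on $(0,1]^m$. Proposition A2, applied with $u=-h\circ\rho$, gives
$$
\int_\Delta (h\circ\rho)\,w\ \ge\ \frac1{|\Delta|}\int_\Delta w\ \int_\Delta h\circ\rho .
$$

We claim that the last integral is zero. To see this, take all $X_i$ uniform. The densities in (6) are then constant, and $r_{sc}\le r_c^+$ because $sl\le l+1$ for $l\le m$. So (5) and (16) hold with equality. By Proposition A1, the left-hand sides of (15) and (16) both equal $1-\alpha$. Their difference is $m!\int_\Delta h\circ\rho$, which proves the claim. $\square$

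## 3. Workflow

Suppose that a study contains $m$ hypotheses of interest, which satisfy (C) on $[0,\alpha]$, and $d$ further hypotheses that could be left out. All $p$-values are assumed independent. The results can then be used as follows:

1. find $\kappa$ such that each of the $d$ further $p$-values has distribution function at most $\kappa t$ on $[0,\alpha]$; for true nulls take $\kappa=1$;
2. check that $2\kappa\alpha\le1$; if so, leaving them out cannot lower the probability of reaching any prescribed power on the hypotheses of interest;
3. calculate $\alpha_-$ and $\alpha_+$ from (10);
4. compute or simulate this probability for the $m$ hypotheses alone, at the levels $\alpha_-$ and $\alpha_+$; by (11) the two values enclose the probability for the full study.

Discoveries among the $d$ further hypotheses are not counted in this comparison.

Inequality (12) also helps when $m_1$ is given but only an upper bound for $m_0$ is known. Under its assumptions, a lower bound for $\mathbb P(S^*\ge l)$ computed at the largest possible $m_0$, for instance by the method of [4], is valid for every smaller $m_0$.

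## 4. Results

The following tables evaluate the formulas above at $\alpha=0.05$. No simulation is involved. Table 1 shows how much stronger than a null an additional hypothesis may be while still satisfying (1).

**Table 1.** The bound (1) for $m=20{,}000$, at the points $t_k=\alpha(k+1)/(m+1)$.

| $k$ | $t_k$ | Bound for $\mathbb P(Y\le t_k)$ | Bound divided by $t_k$ |
|---|---|---|---|
| 1 | $5.00\times10^{-6}$ | $5.00\times10^{-5}$ | 10.0 |
| 2 | $7.50\times10^{-6}$ | $8.00\times10^{-5}$ | 10.7 |
| 10 | $2.75\times10^{-5}$ | $3.14\times10^{-4}$ | 11.4 |
| 2000 | 0.00500 | 0.0612 | 12.2 |
| 10,000 | 0.0250 | 0.378 | 15.1 |
| 20,000 | 0.0500 | 1 | 20.0 |

For Table 2 we apply Theorem 2 to the model of Section 2.6 with $G$ concave on $[0,\alpha]$, treating all nulls as additional hypotheses. Let $\gamma=m_0/(m_0+m_1)$. The power lies stochastically between the powers of two experiments that contain only the alternatives and have the levels
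$$
\alpha_-=\alpha(1-\gamma),\qquad\alpha_+=\frac{\alpha(1-\gamma)}{1-2\alpha\gamma}.
$$
For comparison, the equation $\gamma t+(1-\gamma)G(t)=t/\alpha$ for the limiting threshold corresponds to the level $\alpha_\infty=\alpha(1-\gamma)/(1-\alpha\gamma)$. The two bounds hold for every number of tests, and in the table they differ from $\alpha_\infty$ by less than 6%.

**Table 2.** Levels that account for the true nulls.

| $\gamma$ | $\alpha_-$ | $\alpha_\infty$ | $\alpha_+$ |
|---|---|---|---|
| 0.50 | 0.025000 | 0.025641 | 0.026316 |
| 0.90 | 0.005000 | 0.005236 | 0.005495 |
| 0.98 | 0.001000 | 0.001052 | 0.001109 |

## 5. Discussion

### 5.1. Related Work

The limiting threshold and power of the procedure were found by Genovese and Wasserman [8] and by Ferreira and Zwinderman [6]. Their equation shows that a larger proportion of nulls cannot raise the limiting power. Fluctuations around the limit are studied in [10–12], and exponential bounds are given in [4]. These results do not order two finite experiments that differ by one hypothesis.

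Exact expressions for the expected power are given by Glueck et al. [13] and by Roquain and Villers [7]. Formula (14) is of this type. The decomposition by the last crossing in Proposition 1 is the one behind the exact null distribution of the number of rejections, see Finner and Roters [14]. We are not aware of an earlier proof that the finite-sample power is monotone in the number of nulls, even in expectation, or of an exact criterion such as (1).

Finner and Roters [15] pointed out the opposite phenomenon: adding hypotheses that are sure to be rejected helps the others. Bourgon, Gentleman and Huber [2] give conditions under which filtering preserves error control and demonstrate gains in power on data. The bias that filtering may cause is examined in [16].

Zeisel, Zuk and Domany [17] use non-increasing densities to prove a different monotonicity, that of the false discovery rate for nested procedures on a fixed family. Total positivity was used by Sarkar [18] to prove the Simes inequality for dependent null $p$-values. Here the correlation inequality of [19,20] serves instead to compare independent alternatives with the uniform case, after conditioning on the ranking and on $r_c^+$.

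### 5.2. Scope of the Results

The relation $\preceq$ is preserved under mixtures. Theorem 2 therefore remains true if its assumptions hold conditionally on random effect sizes or covariates. It says nothing about general correlated noise, or about procedures that estimate the proportion of nulls.

The examples that prove the necessity of (1) contain $p$-values equal to $1$. These satisfy (C) on $[0,\alpha]$ but not on $[0,1]$, so we do not claim that the constant $1/2$ is optimal under concavity on the whole interval. Under that stronger assumption, Theorem 4 covers all levels for the event of at least one discovery. We have not determined whether the same assumption gives (12) for all $\alpha>1/2$.

Finally, Theorem 3 proves one precise form of the observation in [4] that the expected power decreases for most $m$, namely the form that concerns the steps from $m$ to $m+1$. It does not compare two experiments with exactly the same proportion of nulls.

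## Appendix A. Two Classical Results

The first result is due to Daniels [21]. It is equivalent to the exactness of the Simes test for independent uniform $p$-values [9].

**Proposition A1.** *If $n\ge1$ and $0<sn\le L$, then the set*
$$
\{z\in\mathbb R^n: z_1<\dots<z_n\le L,\ z_i>si\text{ for all }i\}
$$
*has volume $L^{n-1}(L-sn)/n!$.*

**Proof.** The case $n=1$ is clear. For $n\ge2$, induction and integration over $z_n=z$ give
$$
\int_{sn}^L\frac{z^{n-2}(z-s(n-1))}{(n-1)!}\,dz=\frac{L^{n-1}(L-sn)}{n!}.\qquad\square
$$

The second is the FKG inequality [19] in its form for densities [20]. Suppose that a random vector $Z$ has a density $f$ on a product of intervals, with $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. The inequality states that any two bounded, coordinatewise non-decreasing functions of $Z$ have non-negative covariance.

**Proposition A2.** *Let $\Delta\subseteq(0,L]^n$ be a Borel set of positive volume that is closed under coordinatewise maxima and minima. On $(0,L]^n$, let $u$ be bounded and non-decreasing in each coordinate, and let $w\ge0$ be integrable and non-increasing in each coordinate. Then*
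$$
|\Delta|\int_\Delta uw\le\int_\Delta u\int_\Delta w.
$$

**Proof.** The uniform density on $\Delta$ satisfies the condition above. Apply the FKG inequality to $u$ and $-\min(w,K)$, and let $K\to\infty$. $\square$
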